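# Near-Exact Certificates of Adversarial Robustness for Randomly Smoothed Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomly smoothed classifier is usually certified from one number, its prediction probability at the given input. Lee, Yuan, Chang and Jaakkola found the best such certificate against an $\ell_0$ bounded adversary, but it can be far below the true robustness of the classifier. We show that, under the same noise, the true worst-case prediction probability over an $\ell_0$ ball of radius $r$ can be certified up to any additive error $\varepsilon$. The result holds for every black-box classifier, and the number of queries does not depend on the dimension $d$. For $d\ge r^2$, we prove that the optimal number of queries is
$$\exp\big(rD+\sqrt{rV}\,\Phi^{-1}(1-\varepsilon)+O(\log r)\big),$$
where $D$ and $V$ are explicit constants of the noise. The existing procedure already needs the exponent $rD$ to certify a constant classifier. We also give nearly matching query bounds for every randomization scheme on a finite space, and a deterministic algorithm for arbitrary decision trees.

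## 1 Introduction

A certificate of robustness guarantees that no small change of an input alters its predicted label. Randomized smoothing provides such guarantees for classifiers that are too large to analyze directly. One averages the classifier over input noise, estimates the probability $p$ of the predicted class, and bounds how far an adversary can lower this probability [8, 19].

For discrete inputs and the $\ell_0$ distance, Lee et al. [20] obtained a bound that is *tight*: some classifier with the same $p$ attains it. The classifier at hand may be much more robust than that one. On binarized MNIST at radius 2, they certify an accuracy of 0.774, while an exhaustive search of the ball gives 0.926. Exhaustive search visits on the order of $d^r$ points, and they suggest that further tightening needs assumptions on the classifier.

In this work, we close the gap up to an arbitrary additive error, without any such assumption. We first show that, for every randomization scheme on a finite space, the cost of doing so is governed by the point-wise certificate of [20] with its two distributions exchanged (Theorem 2). Our main result concerns their discrete distribution. We give an algorithm whose number of queries is independent of the dimension, and a lower bound for all adaptive algorithms that matches the first two terms of its exponent (Theorem 4). Finally, we give a second algorithm, whose running time has an optimal exponent up to a constant factor under a standard hardness hypothesis (Theorem 10).

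## 2 Related Work

Most smoothing certificates come from the Neyman–Pearson lemma, which was applied to Gaussian noise by Cohen et al. [8] and to discrete noise by Lee et al. [20]. Later work made the discrete certificate cheap to compute and adapted it to sparse data [2], replaced the noise by ablation [21], and treated top-$k$ prediction [17] and mixed discrete and continuous inputs [10]. Dvijotham et al. [11] use the probabilities of all classes. These certificates depend on the classifier only through its smoothed output at one point, so they are subject to the kind of gap shown in §3.2.

The closest works gather more information. Mohapatra et al. [23] use the gradient of a Gaussian-smoothed classifier, with a sample size that grows polynomially in $d$. They also observe that all derivatives together determine the exact certificate. Li et al. [22] sample from a second distribution. Ettedgui et al. [12] prove that finitely many noise distributions on $\mathbb R^d$ approximate the exact certificate arbitrarily well, but their proof uses a number of distributions exponential in $d$. Exact computations are known for special models, such as trees that use each feature once [20] and ensembles of stumps [14]. To our knowledge, no earlier method approximates the exact certificate of every classifier with a dimension-free number of queries, and the optimal number of queries was not known.

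Our proofs borrow several ideas. Truncated importance sampling was studied by Ionides [15], and Chatterjee and Diaconis [4] showed that importance sampling costs about the exponential of a Kullback–Leibler divergence. The minimax quantity in §3.3 is of the kind used in channel coding converses [26], and the expansion (5) is due to Strassen [27]. Pairwise independent sampling and tree search for heavy coefficients go back to the Goldreich–Levin and Kushilevitz–Mansour algorithms [13, 18]. Random partitions of the coordinates are standard in junta testing [3]. The use of influential coordinates without identifying them, together with random restrictions, follows De, Mossel and Neeman [9]; see also [1, 16, 24]. Those works estimate other quantities, under the uniform distribution. Here the coordinates must be found and used at a cost nearly *linear* in the importance sampling budget, which is the purpose of Lemmas 5–7.

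## 3 Certification Methodology

Let $\mathcal X$ be a finite input space and $\phi$ a randomization scheme, and let $P_x$ be the law of $\phi(x)$. As in [20], the classifier $f$ may be probabilistic. We fix a class $y$ and put $F(z)=\Pr(f(z)=y)$. For a distribution $P$ we write $P[t]=\sum_zP(z)t(z)$, so the smoothed prediction probability is $g(x)=P_x[F]$. Logarithms are natural unless marked, and $\Phi$ is the standard normal distribution function.

We set up the problem in §3.1–3.2, treat general schemes in §3.3 and the discrete distribution in §3.4–3.5, and turn to running time in §3.6. All proofs are in Appendix A.

### 3.1 A Framework for Near-Exact Certificates

**Tight certificate.** For distributions $P,Q$ and $s\in[0,1]$, let
$$\rho_{P,Q}(s)\triangleq\min\{Q[t]\;:\;t\in[0,1]^{\mathcal X},\ P[t]\ge s\}.$$
Lemma 2 of [20] solves this program. Given $p=g(x)$, it yields the point-wise certificate $g(\bar x)\ge\rho_{P_x,P_{\bar x}}(p)$.

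**Exact certificate.** For a region $\mathcal B\subseteq\mathcal X$, the best possible guarantee for the given classifier is
$$m\triangleq\min_{\bar x\in\mathcal B}g(\bar x).$$
A *query* at $z$ evaluates $f(z)$ and returns an independent bit with mean $F(z)$. An *$(\varepsilon,\delta)$-exact certifier* is a randomized, possibly adaptive algorithm whose output $c$ satisfies
$$\Pr(m-\varepsilon\le c\le m)\ge1-\delta\quad\text{for every classifier }f.$$
Thus $c$ is a valid certificate in the usual statistical sense, and it proves robustness whenever $m>\frac12+\varepsilon$. Let $N(\varepsilon,\delta)$ be the least worst-case number of queries of such a certifier. In running times, a query, an arithmetic operation and a uniform random number each have unit cost.

### 3.2 A Warm-up Example: a Random Coordinate

Let $\mathcal X=\{0,1\}^d$ and $x=0$. The noise keeps each bit independently with probability $\alpha\in(\frac12,1)$ and flips it otherwise.

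**Proposition 1.** *Let $f$ read a uniformly random coordinate and predict $y$ exactly when it is $0$. Then $g(\bar x)>\frac12$ whenever $\|\bar x\|_0<d/2$, but no valid certificate that depends only on $p$ certifies radius $1$.*

**Discussion.** A classifier that always reads the first coordinate has the same $p$, and one flip defeats it. The two classifiers are easy to tell apart if we record *which* noisy inputs receive the label $y$. We use this information below.

### 3.3 A General Theorem for Regional Certificates

Suppose that we sample from a distribution $Q$. We must be able to notice every event that has probability $s$ under some $P_{\bar x}$. For the best choice of $Q$, the rarest such event has probability
$$h(s)\triangleq\max_Q\ \min_{\bar x\in\mathcal B}\ \rho_{P_{\bar x},Q}(s).$$

**Theorem 2.** *For every scheme $\phi$, every nonempty region $\mathcal B$, and all $0<\eta<\varepsilon<1$ and $0<\delta<\frac12$,*
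$$\frac{1-2\delta}{h(\varepsilon)}\ \le\ N(\varepsilon,\delta)\ \le\ \left\lceil\frac{10\log(2|\mathcal B|/\delta)}{\eta^2\,h(\varepsilon-\eta)}\right\rceil .$$

The certifier draws one sample from $Q$ and reweights it for each $\bar x$ by a truncated likelihood ratio. The theorem covers, for example, ablation [21] and sparse noise [2]. Its upper bound also extends to the continuous setting considered in [12, 23].

**Remark 3.** For the noise $\mathcal N(0,\sigma^2I_d)$, an $\ell_2$ ball of radius $R\sigma$ and $0<2\eta<\varepsilon<1$, there is an $(\varepsilon,\delta)$-exact certifier whose number of queries is linear in $d$:
$$O\left(\frac{d\log(1+2R/\eta)+\log(2/\delta)}{\eta^2\,\Phi(\Phi^{-1}(\varepsilon-2\eta)-R)}\right).$$

**Discussion.** For an $\ell_0$ ball, Theorem 2 leaves two problems. The number of queries grows with $d$ through $\log|\mathcal B|$. More seriously, the certifier still enumerates the whole ball. We now remove both.

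### 3.4 A Dimension-Free Certificate for $\ell_0$ Robustness

Let $\mathcal X=\{0,\dots,K\}^d$. The discrete distribution of [20] acts independently on the coordinates. It keeps a symbol with probability $\alpha<1$ and moves to each other symbol with probability $\beta=(1-\alpha)/K$. We assume $\alpha>\beta$. From now on, $\mathcal B$ is the $\ell_0$ ball of radius $r$ around $x$, where $1\le r\le d$.

By symmetry, $\rho_{P_x,P_{\bar x}}$ is the same function $\rho_r$ for all ordered pairs at distance $r$ [20, Lemma 4]. Define
$$D=(\alpha-\beta)\log\frac\alpha\beta,\qquad V=\big(\alpha+\beta-(\alpha-\beta)^2\big)\log^2\frac\alpha\beta,\qquad \chi=\frac{(\alpha-\beta)^2}{\alpha(1-\alpha)}.$$

**Theorem 4.** *Let $0<\varepsilon<1$, $0<\eta\le\frac12\min(\varepsilon,1-\varepsilon)$ and $0<\delta\le\frac13$.*

*(a) For every $d$, Algorithm 1 is an $(\varepsilon,\delta)$-exact certifier that makes at most*
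$$n=\frac{\operatorname{poly}(r,1/\beta,1/\eta,\log(1/\delta))}{\rho_r(\varepsilon-\eta)}$$
*queries and runs in time $O(dn)+n^{O(r)}$. At the cost of a further factor $O(\log 2d)$, it also finds $\bar x\in\mathcal B$ with $g(\bar x)\le c+\varepsilon$.*

*(b) Every $(\varepsilon,\delta)$-exact certifier needs at least*
$$\frac{\eta^2e^{-\chi r^2/d}}{12\,\rho_r(\varepsilon+\eta)}$$
*queries.*

*(c) Fix $\alpha,K,\varepsilon,\delta$. As $r\to\infty$, uniformly over $d\ge r^2$,*
$$\log N(\varepsilon,\delta)=rD+\sqrt{rV}\,\Phi^{-1}(1-\varepsilon)+O(\log r).$$
*The upper bound holds for all $d\ge r$.*

To describe the algorithm, relabel the symbols so that $x=0$. Then $P\triangleq P_x=\mu^{\otimes d}$ with $\mu=(\alpha,\beta,\dots,\beta)$. We identify $\bar x\in\mathcal B$ with its *edit set* $S=\{(i,\bar x_i):\bar x_i\ne0\}$, so edit sets always have size at most $r$. The likelihood ratio is
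$$w_S(z)\triangleq\frac{P_S(z)}{P(z)}=\prod_{(i,a)\in S}w_a(z_i),$$
where $w_a(a)=\alpha/\beta$, $w_a(0)=\beta/\alpha$, and $w_a=1$ on the other symbols.

**Truncated weights.** Plain truncation of $w_S$ destroys the martingale relation between an edit set and its subsets. We therefore pad every product to $r$ factors before truncating. Let $W_k$ be a product of $k$ independent copies of $w_1(b)$ with $b\sim\mu$, and define
$$\lambda=\frac1{\rho_r(\varepsilon-\eta)},\qquad u_S(z)=\mathbb E\min\{w_S(z)W_{r-|S|},\lambda\},\qquad G(S)=P[u_SF].$$

**Lemma 5.** *For every edit set $S$, we have $0<u_S\le\lambda$, $P[u_S]\le1$, and*
$$g(S)-(\varepsilon-\eta)\le G(S)\le g(S).$$
*If $(i,a)\in S$, then averaging $u_S$ over $z_i\sim\mu$ gives $u_{S\setminus\{(i,a)\}}$.*

**Finding useful coordinates.** A *random restriction* consists of a point $z\sim P$ and an independent set $C\subseteq[d]$ that contains each coordinate independently with probability $1/r$. Given a restriction, the weight of a set $A\subseteq[d]$ is
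$$v(A)\triangleq\operatorname{Var}\big(\mathbb E[F(z'_C,z_{[d]\setminus C})\mid z'_A]\big),\qquad z'\sim P.$$
Put $\zeta=\eta/(2r)$ and $\tau=\beta\zeta^2/4$.

**Lemma 6.** *There is an edit set $S^\circ$ with $G(S^\circ)\le\min_SG(S)+\eta/2$ such that every coordinate $i$ edited by $S^\circ$ satisfies*
$$\Pr\big(v(\{i\})\ge\tau\big)\ge\frac{\zeta}{6r\lambda}.$$

The exponentially large quantity $\lambda$ appears in the probability but not in the threshold $\tau$. Each restriction is therefore cheap to examine.

**Removing the dimension.** Naming a coordinate takes $\log_2d$ bits, which we cannot afford. However, reweighting a sample only requires the *column* of the sample matrix at that coordinate. We use a sample with few possible columns.

Split $[0,1)$ into half-open intervals of lengths $\mu(0),\dots,\mu(K)$, and let $\iota$ map each interval to its symbol. To form a *block* with $n_0$ rows, draw independent uniform $\xi_i,\xi_i'\in[0,1)$ and set
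$$z^k_i=\iota(\xi_i+k\xi_i'\bmod1),\qquad k\in[n_0],\ i\in[d].$$

**Lemma 7.** *The rows $z^1,\dots,z^{n_0}$ are pairwise independent and have law $P$. A column $(z_i^k)_{k\le n_0}$ has at most $33K^2n_0^4$ possible values.*

The parameters of the algorithm are
$$n_0=\Big\lceil\frac{64\lambda}{\eta^2}\Big\rceil,\qquad M=\Big\lceil\frac{6r\lambda}\zeta\log\frac{4r}\delta\Big\rceil,\qquad H=\Big\lceil\frac{28M}{\tau^2\delta}\Big\rceil,$$
the least odd integer $\nu\ge8r\log(1+KM/\tau)+8\log(4/\delta)$, and
$$L=\big\lceil\log_2H+\nu\log_2(33K^2n_0^4)\big\rceil .$$

> **Algorithm 1: Computing a near-exact certificate**
>
> 1. Draw $\nu$ independent blocks and query every row.
> 2. Give each coordinate an independent uniform tag in $[H]$. Group together the coordinates that have the same tag and the same column in every block. Place the groups at the leaves of a binary tree of depth $L$. A node stands for the union of the groups below it.
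> 3. Draw $M$ independent restrictions. For each of them, search the tree level by level from the root. At a visited node $A$, estimate $v(A)$ within $\tau/4$ using fresh queries. Keep $A$, and visit its children, if the estimate is at least $3\tau/4$. If more than $1/(2\tau)$ nodes are kept on one level, stop and return $0$.
> 4. Choose one representative coordinate from each group that was kept in some search.
> 5. For each edit set $S$ supported on the representatives, average $u_S(z)Y$ over the rows $z$ of each block, where $Y$ is the answer at $z$. Let $\hat G(S)$ be the median of the $\nu$ averages.
> 6. Return $c=\min_S\hat G(S)-3\eta/4$.

By Lemma 7 there are at most $2^L$ groups. Unused leaves are empty, and the tree is stored implicitly.

### 3.5 Connection Between the Near-Exact and the Tight Certificate

The procedure of [20] computes a Clopper–Pearson lower bound $\underline p$ [7] at confidence $1-\delta$, and it certifies radius $r$ if $\rho_r(\underline p)>\frac12$. We compare the two methods at the same budget.

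**Corollary 8.** *Fix $\alpha,K$, $\varepsilon<\frac12$ and $\delta\le\frac13$, and allow $n$ queries.*

*(a) The procedure of [20] can certify radius $r$ only if $n>\log(1/\delta)/(2\rho_r(\frac12))$. Hence, for every classifier, its radius is at most $D^{-1}\log n+O(\log\log n)$.*

*(b) For any given $r\le D^{-1}\log n-O(\sqrt{\log n})$ and every classifier with $m>\frac12+\varepsilon$, Algorithm 1 certifies radius $r$ with probability at least $1-\delta$.*

To first order, the two methods have the same range of radii. Within this range, the tight certificate needs $p>1-\rho_r(\frac12)$, so $p$ must be exponentially close to $1$. The near-exact certificate needs only that the classifier is robust with margin $\varepsilon$.

The usual independent samples would not suffice for Theorem 4(a).

**Remark 9.** Let $K=r=1$ and $\varepsilon<\alpha-\beta$. An $(\varepsilon,\frac13)$-exact certifier that sees only independent labeled samples from $P_x$ needs at least $\log_2(4d/9)$ of them.

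### 3.6 A Faster Algorithm and Decision Trees

For fixed noise, accuracy and confidence, Algorithm 1 takes time $2^{O(r)}d+2^{O(r^2)}$. Spending more queries reduces the dependence on $r$ to $2^{O(r\log r)}$.

**Theorem 10.** *Consider the setting of §3.4.*

*(a) There is an $(\varepsilon,\delta)$-exact certifier with running time $(r/(\beta\varepsilon))^{O(r)}\,d^2\log(d/\delta)$.*

*(b) Suppose that $F$ is given as an average of decision trees with leaf values in $[0,1]$ and total size $s$. Features may be reused arbitrarily. Then a number $c\in[m-\varepsilon,m]$ can be computed deterministically in time $(r/(\beta\varepsilon))^{O(r)}\operatorname{poly}(d,s)$.*

*(c) Assume the randomized exponential time hypothesis, and fix $K=1$ and a rational $\alpha\in(\frac12,1)$. For no computable function $a$ is there an $(\varepsilon,\frac13)$-exact certifier that uses $a(r)(d/\varepsilon)^{o(r)}$ bit operations, even for explicit averages of trees of depth two.*

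Part (b) removes the restriction in [20] that each feature is used once. For that special class, their dynamic program remains preferable, since it is exact and polynomial in $r$.

## 4 Certification in Practice

**Combining certificates.** Our methods change neither training nor prediction. The maximum of our output and $\rho_r(\underline p)$ is an $(\varepsilon,2\delta)$-exact certificate that is never below the certificate of [20].

**Several classes.** For each $y'\ne y$, apply the certifier to $\frac12\big(1+\Pr(f(z)=y)-\Pr(f(z)=y')\big)$, dividing $\delta$ among the classes. One evaluation of $f$ and a coin flip simulate a query to this function. Its smoothed minimum exceeds $\frac12$ exactly when $y$ beats $y'$ throughout the ball. The multi-class margin is thus also certified up to an additive error.

**Limitations.** Our results are theoretical, and we report no experiments. The polynomial in Theorem 4(a) has high degree; see (4). At realistic dimensions, the certifier of Theorem 2 needs fewer queries, although it enumerates the ball.

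## 5 Conclusion

For discrete randomized smoothing, the true $\ell_0$ robustness of any classifier can be certified up to an additive error, with a dimension-free number of queries. The optimal cost has the same leading exponent as the cost of the Neyman–Pearson certificate. We leave open whether a single algorithm attains both the query bound of Theorem 4 and the running time of Theorem 10, and whether Theorem 4 has a Gaussian analogue.

## A Proofs

We use the orthogonal (Efron–Stein) decomposition [25, §8.3]. Under a product measure, every function can be written as $F=\sum_{I\subseteq[d]}F_I$, where $F_I$ depends only on $z_I$ and has mean zero in each coordinate of $I$. The components are orthogonal, and $\mathbb E[F\mid z_A]=\sum_{I\subseteq A}F_I$.

We also use the following fact. For $s>0$,
$$\rho_{P',Q}(s)\ge1/\lambda\quad\Longrightarrow\quad\sum_z\min\{P'(z),\lambda Q(z)\}\ge1-s.\tag{1}$$
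To see this, let $A=\{z:P'(z)>\lambda Q(z)\}$. If $P'(A)\ge s$, then $Q(A)\ge1/\lambda$, and so $P'(A)>\lambda Q(A)\ge1$, which is impossible. Hence the sum is at least $1-P'(A)>1-s$.

### A.1 The proof of Proposition 1

With $\beta=1-\alpha$, we have $g(\bar x)=\alpha-(\alpha-\beta)\|\bar x\|_0/d$. This exceeds $\frac12$ exactly when $\|\bar x\|_0<d/2$. The classifier with $F(z)=\mathbb I\{z_1=0\}$ also has $p=\alpha$, and its smoothed value at $(1,0,\dots,0)$ is $\beta<\frac12$. ∎

### A.2 The proof of Theorem 2 and Remark 3

*Upper bound.* Let $Q$ attain $h(\varepsilon-\eta)$, which is positive (consider the uniform distribution), and put $\lambda=1/h(\varepsilon-\eta)$. On the support of $Q$, define $u_{\bar x}=\min\{P_{\bar x}/Q,\lambda\}$. By (1) and $0\le F\le1$,
$$g(\bar x)-(\varepsilon-\eta)\le Q[u_{\bar x}F]\le g(\bar x).$$

Query $n$ independent points $z^k\sim Q$, with answers $Y_k$. The variables $u_{\bar x}(z^k)Y_k$ lie in $[0,\lambda]$ and have mean $Q[u_{\bar x}F]\le1$, so their variance is at most $\lambda$. By Bernstein's inequality, their average deviates from its mean by more than $\eta/2$ with probability at most
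$$2\exp\Big(-\frac{n\eta^2/4}{2\lambda+\lambda\eta/3}\Big)\le2e^{-n\eta^2/(10\lambda)}.$$
For the stated $n$, all $|\mathcal B|$ averages are accurate with probability at least $1-\delta$. The smallest average minus $\eta/2$ then lies in $[m-\varepsilon,m]$.

*Lower bound.* Let $\mathcal T$ be the compact set of all $t\in[0,1]^{\mathcal X}$ with $P_{\bar x}[t]\ge\varepsilon$ for some $\bar x\in\mathcal B$. By the minimax theorem,
$$h(\varepsilon)=\max_Q\min_{t\in\operatorname{conv}\mathcal T}Q[t]=\min_{t\in\operatorname{conv}\mathcal T}\max_zt(z).$$
So there is a random $t\in\mathcal T$ with $\mathbb E\,t(z)\le h(\varepsilon)$ for every $z$. For $\gamma\in(0,1)$, the classifier $F_t=(1-\gamma)(1-t)$ has $m<1-\varepsilon$.

Run a certifier with $n$ queries on $F\equiv1$ and on $F_t$, using the same internal coins. The two runs agree until $F_t$ answers $0$. The query points of the first run do not depend on $t$, so this happens with probability at most $n(h(\varepsilon)+\gamma)$. The event $c\ge1-\varepsilon$ has probability at least $1-\delta$ in the first run and at most $\delta$ in the second. Hence $n(h(\varepsilon)+\gamma)\ge1-2\delta$. Let $\gamma\to0$.

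*Remark 3.* The upper bound argument works with densities, for any finite $\mathcal B$ and any $Q,\lambda$ that satisfy the premise of (1). For Gaussian noise take $Q=P_x$. The Neyman–Pearson lemma gives $\rho_{P_{\bar x},P_x}(s)\ge\Phi(\Phi^{-1}(s)-R)$ on the ball [8]. The function $g$ is $(1/\sigma)$-Lipschitz, and the ball contains an $\eta\sigma$-net of size at most $(1+2R/\eta)^d$. Certify the net with error $\varepsilon-\eta$ and subtract $\eta$. ∎

### A.3 The proof of Lemma 5

The bounds $0<u_S\le\lambda$ are immediate. Since $\mathbb EW_k=1$, we have $u_S\le w_S$, and so $P[u_S]\le1$.

The law of $w_a(b)$ for $b\sim\mu$ does not depend on $a$. Hence $w_a(z_i)W_{r-|S|}$ has the law of $W_{r-|S|+1}$, which proves the averaging property. For the same reason, for any edit set $S'$ of size $r$,
$$P[u_S]=\mathbb E\min\{W_r,\lambda\}=\sum_z\min\{P_{S'}(z),\lambda P(z)\}\ge1-(\varepsilon-\eta),$$
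by (1). Finally, $g(S)-G(S)=P[(w_S-u_S)F]$ lies between $0$ and $1-P[u_S]$. ∎

### A.4 The proof of Lemma 6

Let $S^\circ$ minimize $G(S)+\zeta|S|$. Then $G(S^\circ)\le\min_SG(S)+r\zeta$, and $r\zeta=\eta/2$. Fix $(i,a)\in S^\circ$ and put $T=S^\circ\setminus\{(i,a)\}$. Minimality gives $G(T)-G(S^\circ)\ge\zeta$.

With probability $\frac1r(1-\frac1r)^{|T|}\ge\frac1{3r}$, the set $C$ contains $i$ and no coordinate of $T$. Condition on such a $C$. Given $z_{[d]\setminus C}$, the value $u_T$ is fixed, and we may define two functions of $z_i$:
$$\psi=\mathbb E[F\mid z_{[d]\setminus C},z_i],\qquad q=u_{S^\circ}/u_T.$$
We have $\operatorname{Var}_\mu\psi=v(\{i\})$, and $\mu[q]=1$ by Lemma 5. Every symbol has mass at least $\beta$, so $q\le1/\beta$ and $\mu[q^2]\le1/\beta$. By Cauchy–Schwarz and $0\le\psi\le1$,
$$\mu[\psi]-\mu[q\psi]=\mu\big[q(\mu[\psi]-\psi)\big]\le\min\Big\{1,\sqrt{v(\{i\})/\beta}\Big\}.$$

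Multiply by $u_T$ and average over $z_{[d]\setminus C}$. Since $u_T\le\lambda$ and $P[u_T]\le1$,
$$\zeta\le G(T)-G(S^\circ)\le\lambda\Pr\big(v(\{i\})\ge\tau\mid C\big)+\sqrt{\tau/\beta}.$$
The last term equals $\zeta/2$. So the conditional probability is at least $\zeta/(2\lambda)$, and the lemma follows. ∎

### A.5 The proof of Lemma 7

Work modulo $1$ and let $k\ne k'$. The variable $\xi_i+k\xi_i'$ is uniform and independent of $\xi_i'$. Also, $(k'-k)\xi_i'$ is uniform. Therefore $\xi_i+k\xi_i'$ and $\xi_i+k'\xi_i'$ are independent and uniform. Different coordinates use independent seeds, so $(z^k,z^{k'})$ has law $P\otimes P$.

A column is determined by the position of $(\xi_i,\xi_i')$ relative to the lines $\xi+k\xi'=j+\theta$. Here $k\in[n_0]$, $j\in\{0,\dots,n_0\}$, and $\theta$ is a left endpoint of one of the $K+1$ intervals. There are at most $4Kn_0^2$ such lines. An arrangement of $q$ lines has at most $2q^2+1$ faces of all dimensions, which gives the bound. ∎

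### A.6 The proof of Theorem 4(a)

For a given restriction, let $\sigma_I$ be the squared norm of the component $I$ of the function $z'\mapsto F(z'_C,z_{[d]\setminus C})$, and write $\sigma_i=\sigma_{\{i\}}=v(\{i\})$. Then
$$v(A)=\sum_{\emptyset\ne I\subseteq A}\sigma_I,\qquad v([d])\le\tfrac14.\tag{2}$$
So $v$ is monotone, and its values on disjoint sets sum to at most $\frac14$.

Let $J$ be the set of coordinates that have $\sigma_i\ge\tau/4$ in at least one of the $M$ restrictions. By (2), $|J|\le M/\tau$. The set $J$ depends only on $F$ and the restrictions, so it is independent of the blocks and their answers. We define four events, each of which fails with probability at most $\delta/4$.

**Event $E_1$:** *every coordinate of $S^\circ$ has $\sigma_i\ge\tau$ in some restriction.*

By Lemma 6, the failure probability is at most $r\exp(-M\zeta/(6r\lambda))\le\delta/4$.

**Event $E_2$:** *the coordinates of $S^\circ$ have distinct tags, and for every restriction and every nonempty set $A$ of coordinates that share a tag,*
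$$v(A)\le\max_{i\in A}\sigma_i+\tau/4.\tag{3}$$

Fix a restriction. Let $X_1$ be the sum of $\sigma_I$ over the sets $I$ of size at least two whose elements share a tag. Let $X_2$ be the sum of $\sigma_i\sigma_j$ over the ordered pairs $i\ne j$ that share a tag. Then $\mathbb EX_1\le1/(4H)$ and $\mathbb EX_2\le1/(16H)$. By Markov's inequality, $X_1\le\tau/8$ and $X_2\le\tau^2/64$, except with probability at most $6/(H\tau^2)$.

For $A$ as above, put $s=\sum_{i\in A}\sigma_i$ and $s^*=\max_{i\in A}\sigma_i$. Then
$$(s-s^*)^2\le s(s-s^*)\le s^2-\sum_{i\in A}\sigma_i^2\le X_2.$$
Hence $v(A)\le s+X_1\le s^*+\sqrt{X_2}+X_1$, which gives (3). Since $r^2\le1/\tau$, the total failure probability is at most
$$\frac{6M}{H\tau^2}+\frac{r^2}H\le\frac{7M}{H\tau^2}\le\frac\delta4.$$

**Event $E_3$:** *all estimates in step 3 are accurate within $\tau/4$.*

To estimate $v(A)$, draw $z'\sim P$, obtain $z''$ from $z'$ by resampling the coordinates outside $A$, and draw $z'''\sim P$ independently. Query the restricted function at these points, with answers $Y',Y'',Y'''$. The variable $Y'(Y''-Y''')$ lies in $[-1,1]$ and has mean $v(A)$.

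The stopping rule allows at most $M(L+1)/\tau$ estimates. We apply Hoeffding's inequality to each estimate, conditionally on the past. Then $O(\tau^{-2}\log(ML/(\tau\delta)))$ repetitions per estimate suffice.

**Event $E_4$:** *$|\hat G(S)-G(S)|\le\eta/4$ for every edit set $S$ supported on $J$.*

Here $\hat G(S)$ is defined by the formula in step 5, whether or not the algorithm computes it. Within a block, the terms $u_S(z)Y$ are pairwise independent by Lemma 7. By Lemma 5, they have mean $G(S)$ and variance at most $\lambda$. Chebyshev's inequality shows that a block average errs by more than $\eta/4$ with probability at most $16\lambda/(n_0\eta^2)\le\frac14$. By Hoeffding's inequality, the median errs with probability at most $e^{-\nu/8}$. Now condition on $J$ and take a union bound over at most $(1+KM/\tau)^r$ edit sets.

*Correctness.* Assume that all four events hold. By $E_3$, every kept node has $v\ge\tau/2$. By (2), the stopping rule is therefore never triggered. Moreover, a group with $v\ge\tau$ is kept, because all of its ancestors also have $v\ge\tau$.

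By (3), every kept group contains a coordinate of $J$. The value $\hat G(S)$ depends on $S$ only through its symbols and the columns at its coordinates. Given an edit set $S$ considered in step 5, replace each representative by a coordinate of $J$ in the same group. The groups are disjoint, so this produces an edit set $S'$ supported on $J$ with $\hat G(S')=\hat G(S)$. By $E_4$,
$$\hat G(S)\ge\min G-\eta/4.$$

Conversely, by $E_1$ and $E_2$, the coordinates of $S^\circ$ belong to $J$ and lie in distinct kept groups. Replacing them by their representatives gives an edit set $S$ considered in step 5, and
$$\hat G(S)=\hat G(S^\circ)\le G(S^\circ)+\eta/4\le\min G+3\eta/4.$$
Thus $\min G-\eta\le c\le\min G$. Lemma 5 now gives $m-\varepsilon\le c\le m$.

*Cost.* Put $\Lambda=r\log(2/(\beta\eta\delta))$. Since $w_S\le\beta^{-r}$ and $\varepsilon-\eta\ge\eta$, we have $\lambda\le\beta^{-r}/\eta$. Also $K<1/\beta$. It follows that $\log n_0$, $\log M$ and $\log H$ are $O(\Lambda)$, and that
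$$\nu=O(r\Lambda),\qquad L=O(r\Lambda^2),\qquad M=O(\lambda r^2\Lambda/\eta).$$
The number of queries is at most
$$n=\nu n_0+O\Big(\frac{ML}{\tau^3}\log\frac{ML}{\tau\delta}\Big)=O\Big(\frac{\lambda\,r^9\Lambda^4}{\beta^3\eta^7}\Big).\tag{4}$$

Generating the queries and radix sorting the tags and columns take time $O(dn)+n^{O(1)}$. There are at most $M/\tau$ representatives, so step 5 considers $n^{O(r)}$ edit sets. The value $u_S(z)$ depends only on $|S|$ and on $w_S(z)$, which is a power of $\alpha/\beta$ with an integer exponent in $[-r,r]$. So $\lambda$ and a table of these values can be computed in time $\operatorname{poly}(r)$.

*Finding an adversary.* Use singleton groups and $L=\lceil\log_2d\rceil$. Every representative then lies in $J$, and the analysis is otherwise unchanged. The minimizer $\hat S$ in step 6 satisfies $G(\hat S)\le\hat G(\hat S)+\eta/4=c+\eta$. By Lemma 5, $g(\hat S)\le c+\varepsilon$. ∎

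### A.7 The proof of Theorem 4(b) and (c)

We first record the expansion
$$\log\frac1{\rho_r(s)}=rD+\sqrt{rV}\,\Phi^{-1}(1-s)+O(\log r),\tag{5}$$
which holds uniformly for $s$ in a compact subset of $(0,1)$. It is classical [27], and we include the short argument.

For $|S|=r$ and $\theta>0$, let $\pi(\theta)=P_S(w_S>\theta)$. Every $t\in[0,1]^{\mathcal X}$ satisfies $P_S[t]\le\pi(\theta)+\theta P[t]$. Therefore
$$\pi(\theta)\ge s-\theta\rho_r(s).\tag{6}$$
On the other hand, if $\pi(\theta)\ge s$, then $\rho_r(s)\le P(w_S>\theta)\le1/\theta$.

Under $P_S$, the variable $\log w_S$ is a sum of $r$ independent terms. Each equals $\log(\alpha/\beta)$ with probability $\alpha$, equals $-\log(\alpha/\beta)$ with probability $\beta$, and is zero otherwise. Its mean is $D$ and its variance is $V>0$. Let
$$\log\theta_\pm=rD+\sqrt{rV}\,\Phi^{-1}(1-s)\pm C_0,$$
where $C_0$ is a large constant. For large $r$, the Berry–Esseen theorem gives $\pi(\theta_-)\ge s$ and $\pi(\theta_+)\le s-r^{-1/2}$. Hence $\theta_-\le1/\rho_r(s)\le\sqrt r\,\theta_+$, which proves (5).

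*Part (b).* Let $S$ be uniform among the edit sets of size exactly $r$, and put $\bar w=\mathbb E_Sw_S$. The function $\frac1K\sum_{a=1}^Kw_a$ equals $\beta/\alpha$ at $0$ and $(1-\beta)/(1-\alpha)$ elsewhere. Under $\mu$, it has mean $1$ and variance $\chi$. So, for independent uniform $r$-subsets $I,I'$ of $[d]$,
$$P[\bar w^2]=\mathbb E(1+\chi)^{|I\cap I'|}=\sum_{k=0}^r\chi^k\frac{\binom rk^2}{\binom dk}\le\Big(1+\frac{\chi r}d\Big)^r\le e^{\chi r^2/d}.$$

Permuting the coordinates, and permuting the nonzero symbols within each coordinate, preserves $P$ and $\bar w$. These symmetries act transitively on the edit sets of size $r$. Hence $P_S(\bar w>\kappa)$ does not depend on $S$. For $\kappa=2e^{\chi r^2/d}/\eta$, averaging over $S$ gives
$$P_S(\bar w>\kappa)=P\big[\bar w\,\mathbb I\{\bar w>\kappa\}\big]\le P[\bar w^2]/\kappa\le\eta/2.$$

Take $\theta=\eta/(2\rho_r(\varepsilon+\eta))$ and $A_S=\{w_S>\theta,\ \bar w\le\kappa\}$. By (6), $\pi(\theta)\ge\varepsilon+\eta/2$, and so $P_S(A_S)\ge\varepsilon$ for every $S$. For every fixed $z$, Markov's inequality gives
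$$\Pr_S(z\in A_S)\le\frac{\bar w(z)}\theta\,\mathbb I\{\bar w(z)\le\kappa\}\le\frac\kappa\theta.$$
Thus every distribution $Q$ has $Q(A_S)\le\kappa/\theta$ for some $S$, and
$$h(\varepsilon)\le\frac\kappa\theta=\frac{4e^{\chi r^2/d}\rho_r(\varepsilon+\eta)}{\eta^2}.$$
Theorem 2 and $1-2\delta\ge\frac13$ prove (b).

*Part (c).* Apply (a) and (b) with $\eta=\min(\varepsilon,1-\varepsilon)/(2\sqrt r)$. For $d\ge r^2$, the factors other than $1/\rho_r(\varepsilon\pm\eta)$ contribute $O(\log r)$ to the logarithm. Replacing $\varepsilon\pm\eta$ by $\varepsilon$ changes the main terms of (5) by $O(1)$. The condition $d\ge r^2$ was used only for the lower bound. ∎

### A.8 The proof of Corollary 8 and Remark 9

*Corollary 8.* Let $|S|=r$, and choose $t$ with $P_S[t]\ge\frac12$ and $P[t]=\rho_r(\frac12)$. The function $1-t$ shows that $\rho_r(p)\le\frac12$ whenever $p\le1-\rho_r(\frac12)$. The Clopper–Pearson bound is at most $\delta^{1/n}$, so certification requires $\delta^{1/n}>1-\rho_r(\frac12)$. Since $\rho_r(\frac12)\le\frac12$, this implies $\log(1/\delta)/n<2\rho_r(\frac12)$. The bound on the radius follows from (5).

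For (b), the proof of Theorem 4(c) shows that Algorithm 1 uses $\exp(rD+O(\sqrt r))$ queries. With probability at least $1-\delta$, it returns $c\ge m-\varepsilon>\frac12$.

*Remark 9.* Compare $F\equiv\alpha$, for which $m=\alpha$, with $F=\mathbb I\{z_i=0\}$ for a uniform $i\in[d]$, for which $m=\beta$. A certifier distinguishes the two cases with advantage at least $\frac13$. So the $\chi^2$-divergence of the second law of the $n$ labeled samples from the first is at least $\frac49$.

Let $Z_i$ be the likelihood ratio of one labeled sample under the $i$th alternative. Under $F\equiv\alpha$, we have $\mathbb EZ_i^2=2$, and $\mathbb EZ_iZ_j=1$ for $i\ne j$. The divergence is therefore $(2^n-1)/d$, and the claim follows. ∎

### A.9 The proof of Theorem 10

*Part (a).* Put $\theta_k=(\varepsilon/2)^2(\beta/(4r^2))^k$. For an edit set $T$, let $\sigma_I^T$ be the squared norm of the component $F_I$ under the product measure $P_T$. Call a nonempty set $I$ *heavy at $T$* if $\sigma_I^T\ge\theta_{|I|}$.

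We list the heavy sets of size $k$ by the prefix search of [18]. For $I\subseteq[j]$, inclusion–exclusion gives
$$\omega_j(I)\triangleq\sum_{I':\,I'\cap[j]=I}\sigma^T_{I'}=\sum_{A\subseteq I}(-1)^{|I\setminus A|}\,\big\|\mathbb E[F\mid z_{A\cup\{j+1,\dots,d\}}]\big\|^2,$$
where expectations and norms are taken under $P_T$. Each squared norm is the mean of a product of two answers, at points that agree on the conditioned coordinates and are otherwise independent. For $|I|\le k$, we can thus estimate $\omega_j(I)$ within $\theta_k/4$, with failure probability $\delta'$, using $2^{O(k)}\theta_k^{-2}\log(2/\delta')$ queries.

Start from the empty set. For $j=1,\dots,d$, extend each kept set with and without $j$. Keep the extensions of size at most $k$ whose estimate is at least $3\theta_k/4$. If the estimates are accurate, then all prefixes of heavy sets of size $k$ are kept. Since $\sum_I\omega_j(I)\le1$, at most $2/\theta_k$ sets are kept at each step. We abort if there are more.

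Now run a recursive search from $T=\emptyset$. At $T$, compute these lists for $1\le k\le r-|T|$. For each listed set $I$ of size $k$ that avoids the coordinates of $T$, visit the $K^k$ edit sets obtained by adding edits on $I$. There are at most $2K^k/\theta_k\le\Gamma^k$ such children, where $\Gamma=32Kr^2/(\beta\varepsilon^2)$. The increments along a path sum to at most $r$, and an integer $j$ has at most $2^j$ compositions. So the search has at most $(r+1)(2\Gamma)^r$ nodes.

Let $S^*$ attain $m$, and let $T$ be a maximal visited subset of $S^*$. No nonempty set of coordinates of $S^*\setminus T$ is heavy at $T$, since the search would otherwise visit a larger subset of $S^*$. Expanding the likelihood ratio $P_{S^*}/P_T$ gives
$$g(S^*)-g(T)=\sum_{\emptyset\ne U\subseteq S^*\setminus T}P_T\Big[F\prod_{(i,a)\in U}\big(w_a(z_i)-1\big)\Big].$$
The product for $U$ is orthogonal to every component of $F$ except the one on the coordinates of $U$. Its norm is at most $\beta^{-|U|/2}$, because $\mu[w_a^2]\le1/\beta$. By Cauchy–Schwarz,
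$$|g(S^*)-g(T)|\le\sum_{k=1}^r\binom rk\sqrt{\theta_k}\,\beta^{-k/2}=\frac\varepsilon2\Big[\Big(1+\frac1{2r}\Big)^r-1\Big]\le\frac\varepsilon2.$$

Estimate $g$ within $\varepsilon/4$ at every visited node, and return the smallest estimate minus $3\varepsilon/4$. The output lies in $[m-\varepsilon,m]$. There are $(r/(\beta\varepsilon))^{O(r)}d$ estimates in total, and a query takes time $O(d)$ to generate. A union bound gives the stated running time.

*Part (b).* The function $F$ is a weighted sum, over the leaves, of products $\prod_i\mathbb I\{z_i\in\Sigma_i\}$, where $\Sigma_i$ is the set of symbols at coordinate $i$ that are consistent with the path to the leaf. Under a product measure, $g(T)$ is then a sum over leaves of products of $d$ one-dimensional terms. Likewise, $\|\mathbb E[F\mid z_A]\|^2$ is such a sum over pairs of leaves. Every estimate in part (a) can therefore be replaced by an exact computation in time $\operatorname{poly}(d,s,K)$.

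*Part (c).* Under the exponential time hypothesis, the existence of an $r$-clique in a graph on $d$ vertices cannot be decided in time $a(r)d^{o(r)}$ for any computable $a$; see [5] or [6, Chapter 14]. The same reduction excludes bounded-error algorithms under the randomized hypothesis.

Given a graph with vertex set $[d]$ and edge set $E\ne\emptyset$, let $x=0$ and
$$F(z)=\frac1{|E|}\sum_{\{i,j\}\in E}\frac{1-(z_i-\beta)(z_j-\beta)}2,\qquad\varepsilon=\frac{(\alpha-\beta)^2}{4|E|}.$$
This is an average of trees of depth two with values in $[0,1]$. Under $P_{\bar x}$, the mean of $z_i-\beta$ is $(\alpha-\beta)\bar x_i$. Hence $g(\bar x)=\frac12-2\varepsilon\,e(\bar x)$, where $e(\bar x)$ is the number of edges inside the support of $\bar x$.

If the graph has an $r$-clique, then $m=\frac12-2\varepsilon\binom r2$. Otherwise $m$ is larger by at least $2\varepsilon$. Any $c\in[m-\varepsilon,m]$ distinguishes the two cases, and $1/\varepsilon=O(d^2)$. ∎
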